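# Real-Time Energy Pricing From Aggregate Load When Consumers See the Prices First

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online pricing for demand response is studied when only the aggregate load is metered, and consumers fix their base loads and elasticities after seeing current prices. The cost is the mean-square deviation of the load from a target, without price regularizers. Loads are bounded, elasticities are bounded and nonnegative, and both are otherwise adversarial. Suppose that $K$ consumers form zones of size $s$, that each sees the prices of her own zone, and that some fixed price vector has cost at most $\sigma^2$ in hindsight. The best long-run cost that can be guaranteed is shown to be $\min\{1,K\sigma^2\}^{2/(2+\min\{s,K-1\})}$, up to universal constants. Sublinear regret is therefore impossible for $K\ge2$, and the exponent falls from $2/3$ for private prices to $2/(K+1)$ for broadcast prices. For on/off incentives, the optimal competitive ratios in these two cases are exactly $K+1$ and $\binom{K+1}{\lfloor K/2\rfloor+1}$. The policies need not know $\sigma$, but they are not computationally efficient. For continuous prices this is unavoidable unless NP = RP.**

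## I. Introduction

In a price-based demand response (DR) program, the utility announces prices and the consumers then decide how much power to draw. Kim and Giannakis [1] cast this interaction as online convex optimization (OCO), with adversarial loads and elasticities. They gave one algorithm for individually observed elasticities, and a bandit algorithm that needs only the aggregate load. The latter is attractive for privacy and communication reasons, and was extended to mixed feedback in [2]. Its $O(T^{3/4})$ regret over $T$ slots has since been lowered to nearly $\sqrt T$, for squared losses [3] as well as general convex losses [4].

Such bandit analyses require the cost function to be fixed before the current random action is seen. In DR, the order of events is the reverse. Indeed, [1, Prop. 2] is stated for costs that may depend on the current prices, and [1, Remark 2] has those prices broadcast. This raises a question that, to our knowledge, has not been asked. *How flat can the load be kept with an aggregate meter when consumers see the prices first, and does it matter whose prices they see?*

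The closest work treats reactions to the current action as corruption. Linear bandits were studied in this way in [5], [6], with regret bounds that grow in proportion to the total corruption. Those bounds become vacuous when the reactions are of constant size in every slot, which can happen here even if a fixed price would have flattened the load perfectly. Partial leakage of a realized action was analyzed for one-shot zero-sum games in [7], and leakage of exploration signals in multi-agent learning in [8].

In this work, the long-run question is settled up to universal constants, for every number of consumers, every zone size, and every level of the hindsight cost. Exact constants are obtained for on/off incentives under private and broadcast prices. The length of the learning transient is bounded from both sides, although those bounds do not match.

Several known ideas are used. Searching a partial order along chains goes back to [9], [10], and querying weighted medians under multiplicative updates is standard in noisy search [11]. The loss estimator comes from linear bandits [12]. Lemma 2 is a variant of the leverage score reweighting of [13, Thm. 2], and sampling distributions defined by fixed points also appear in [6]. The lower bounds hide the best action by masking the feedback, as in [5].

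Sec. II formulates the problem, and Sec. III develops the tools. The pricing policies and their limits are given in Sec. IV and illustrated in Sec. V. Sec. VI concludes.

## II. Problem Formulation

In each slot $t=1,\ldots,T$, the utility posts price adjustments $\mathbf p^t\in\mathcal P:=[-1,1]^K$. Consumer $k$ sees the current prices of a set $\mathcal S_k\ni k$ of at most $s$ consumers, where $1\le s\le K$. These sets are known to the utility. By *zones of size $s$*, it is meant that the consumers form consecutive groups of $s$, the last possibly smaller, and $\mathcal S_k$ is the group of $k$. Prices are *private* if $s=1$, and *broadcast* if there is a single zone.

Before $\mathbf p^t$ is drawn, the consumers jointly choose base loads $l_k^t(\mathbf p)$ and elasticities $\theta_k^t(\mathbf p)$, as arbitrary functions of $\{p_j\}_{j\in\mathcal S_k}$. They may randomize, and they know the pricing policy and the entire past. Consumer $k$ then draws $l_k^t(\mathbf p^t)-\theta_k^t(\mathbf p^t)p_k^t$.

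Let $l^t:=\sum_kl_k^t$, and let $m^t$ be a target known before the slot, such as the average of the past aggregate loads. Posting $\mathbf p$ elicits the affine model

$$F^t_{\mathbf p}(\mathbf q):=l^t(\mathbf p)-m^t-\boldsymbol\theta^t(\mathbf p)^{\mathsf T}\mathbf q \tag{1}$$

for the deviation from the target at prices $\mathbf q$. It is assumed throughout that

$$\boldsymbol\theta^t(\mathbf p)\ge\mathbf 0,\qquad |l^t(\mathbf p)-m^t|+\|\boldsymbol\theta^t(\mathbf p)\|_1\le1. \tag{2}$$

The second condition fixes the units so that $|F^t_{\mathbf p}|\le1$ on $\mathcal P$. Define

$$y^t(\mathbf p):=F^t_{\mathbf p}(\mathbf p),\qquad z^t_{\mathbf u}(\mathbf p):=F^t_{\mathbf p}(\mathbf u). \tag{3}$$

The utility observes only the *reading* $y^t(\mathbf p^t)$. Its cost, and the hindsight cost of a fixed $\mathbf u\in\mathcal P$, are

$$V:=\frac1T\,\mathbb E\sum_{t=1}^Ty^t(\mathbf p^t)^2,\qquad V_{\mathbf u}:=\frac1T\,\mathbb E\sum_{t=1}^Tz_{\mathbf u}^t(\mathbf p^t)^2. \tag{4}$$

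With $V^*:=\min_{\mathbf u\in\mathcal P}V_{\mathbf u}$, the quantity $T(V-V^*)/2$ is the regret in [1, Prop. 2] without regularizers.

A consumer strategy is called *$\sigma$-flattenable* if some $\mathbf u\in\mathcal P$ satisfies $\sum_tz^t_{\mathbf u}(\mathbf p^t)^2\le\sigma^2T$ whatever prices are posted. Let $\mathcal V_T(\sigma)$ be the infimum over randomized policies of the supremum of $V$ over such strategies. The results involve two integers:

$$a:=\min\{s,K-1\},\qquad b:=\min\{2s,K-1\}. \tag{5}$$

**Remark 1.** The benchmark uses the realized loads and elasticities, as in [1], rather than the counterfactual ones of policy regret [14]. It is attainable with full information. If $F^t_{\mathbf p^t}$ is revealed after each slot, online gradient descent [15] gives $V\le V^*+O(\sqrt{K/T})$ for every $s$, because its guarantee holds for every sequence of costs. Any larger gap is due to aggregate metering.

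## III. Online Learning Approach

### A. What a Reading Certifies

A positive reading shows that lower prices would have done no better, and a negative reading shows the same for higher prices. Accordingly, let $\chi(\mathbf v,\mathbf x,y):=1$ if $y(\mathbf x-\mathbf v)\ge\mathbf 0$ entrywise, and $0$ otherwise.

A *chain* is a set of price vectors that is totally ordered entrywise. Given weights $w$ on a finite chain, a *median* is a member with at least half of the weight at or below it, and at least half at or above it.

**Lemma 1:** *(a) If $\chi(\mathbf v,\mathbf x,y^t(\mathbf x))=1$, then $|y^t(\mathbf x)|\le|z^t_{\mathbf u}(\mathbf x)|+\|\mathbf u-\mathbf v\|_\infty$ for every $\mathbf u$.*

*(b) If $\mathbf x$ is a median of a chain $\mathcal C$, then $\sum_{\mathbf v\in\mathcal C}w(\mathbf v)\chi(\mathbf v,\mathbf x,y)\ge w(\mathcal C)/\min\{|\mathcal C|,2\}$ for every $y$.*

*Proof:* In $z^t_{\mathbf v}(\mathbf x)=y^t(\mathbf x)+\boldsymbol\theta^t(\mathbf x)^{\mathsf T}(\mathbf x-\mathbf v)$, the two terms have a nonnegative product. Thus $|y^t(\mathbf x)|\le|z^t_{\mathbf v}(\mathbf x)|$, and (a) follows from $\|\boldsymbol\theta^t\|_1\le1$. For (b), $\chi$ equals one at $\mathbf x$ and on one entire side of it. ■

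Such certified costs will be charged to candidate prices through exponential weights. Let $w^1$ be uniform on $N$ candidates, and let $w^{t+1}\propto w^t\exp(-\eta\ell^t)$ with $\eta|\ell^t|\le1$. The standard bound (see, e.g., [12]) states that for every candidate $\mathbf v$,

$$\sum_t\big[\langle w^t,\ell^t\rangle-\ell^t(\mathbf v)\big]\le\frac{\log N}{\eta}+\eta\sum_t\langle w^t,(\ell^t)^2\rangle. \tag{6}$$

### B. Dealing With Price-Dependent Responses

Consumers can make a good candidate look bad at little cost to $V^*$ if that candidate is rarely posted. Its charges must therefore be discounted. The discount can be mild, since $z^t_{\mathbf u}$ is a sum of functions of $s$ prices each and so lies in a small linear space.

Let $\pi$ be a positive probability vector on $\{1,\ldots,n\}$, and set $\|h\|_\pi^2:=\sum_i\pi_ih(i)^2$. For a subspace $\mathcal H\subset\mathbb R^n$ with a basis $\{h_m\}$ orthonormal in this norm, define $\kappa^{\mathcal H}_\pi(i,j):=\sum_mh_m(i)h_m(j)$. For $h\in\mathcal H$, this kernel satisfies

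$$h(i)=\sum_j\pi_j\kappa(i,j)h(j),\qquad \sum_i\pi_i\kappa(i,j)^2=\kappa(j,j), \tag{7}$$

$$\sum_i\pi_i\kappa(i,i)=\dim\mathcal H,\qquad \kappa(i,i)=\max_{0\ne g\in\mathcal H}\frac{g(i)^2}{\|g\|_\pi^2}. \tag{8}$$

**Lemma 2:** *Let $\mathcal H$ contain the constants and have dimension at most $D$. For every probability vector $W$, every $\gamma\in(0,1/2]$ and every $\tau\ge1$, there are a probability vector $\pi$ and a number $c\ge1/2$ such that*

$$\pi_i=c\,W_i\alpha_i+\frac\gamma n,\qquad \alpha_i:=\min\Big\{1,\frac{\tau}{\kappa^{\mathcal H}_\pi(i,i)}\Big\}. \tag{9}$$

*Moreover, $\alpha_ih(i)^2\le\tau\|h\|_\pi^2$ for all $h\in\mathcal H$. If $\tau=D$ then $c\le2$, and if $\tau=1$ then $c\le D$.*

*Proof:* With $c:=(1-\gamma)/\sum_iW_i\alpha_i\ge1/2$, the right side of (9) is a continuous self-map of the probability vectors with entries at least $\gamma/n$. Brouwer's theorem gives a fixed point. The bound on $\alpha_ih(i)^2$ follows from (8). Finally,

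$$c=\sum_icW_i\le\sum_i\frac{\pi_i}{\alpha_i}=\sum_i\pi_i\max\{1,\kappa(i,i)/\tau\}.$$

This is at most $1+D/\tau$. For $\tau=1$ it is at most $D$, because the constants force $\kappa(i,i)\ge1$. ■

## IV. Real-Time Price Setting

### A. Continuous Prices

Consider a product grid with $M$ price levels per consumer, hence $N=M^K$ candidates. Let $\mathcal F$ be the space of functions on the grid of the form $\sum_kf_k(\{p_j\}_{j\in\mathcal S_k})$. It contains the constants, $y^t$ and $z^t_{\mathbf u}$, and has dimension at most $KM^s$.

The grid is partitioned into chains $\mathcal C_1,\ldots,\mathcal C_n$, and a space $\mathcal G\subset\mathbb R^n$ is chosen, in one of two ways.

- **(S)** The chains are singletons, and $\mathcal G$ is spanned by the products of two members of $\mathcal F$. Then $\dim\mathcal G\le K^2M^{2s}$.
- **(L)** The chains are the $n=M^{K-1}$ grid lines parallel to the last axis, and $\mathcal G=\mathbb R^n$.

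**TABLE I. PRICING ON A GRID.**

| Step | Operation |
|---|---|
| 1 | Given $\gamma$ and $\tau$, set $\eta=\gamma/\dim\mathcal G$ and let $w^1$ be uniform. Repeat steps 2–6 in each slot. |
| 2 | For each chain, set $W_i=w^t(\mathcal C_i)$ and find a median $\mathbf x_i$. |
| 3 | Obtain $\pi$ and $\alpha$ from Lemma 2 with $\mathcal H=\{(f(\mathbf x_i))_{i=1}^n:f\in\mathcal F\}$. |
| 4 | Draw $I\sim\pi$, post $\mathbf p^t=\mathbf x_I$, and observe the reading $y$. |
| 5 | For each $i$ and $\mathbf v\in\mathcal C_i$, set $\hat\ell^t(\mathbf v)=\alpha_i\,\kappa^{\mathcal G}_\pi(i,I)\,\chi(\mathbf v,\mathbf x_i,y)\,y^2$. |
| 6 | Set $w^{t+1}\propto w^t\exp(-\eta\hat\ell^t)$. |

Step 5 of Table I estimates the discounted charge

$$\ell^t(\mathbf v):=\alpha_i\,\chi(\mathbf v,\mathbf x_i,y^t(\mathbf x_i))\,y^t(\mathbf x_i)^2,\qquad\mathbf v\in\mathcal C_i. \tag{10}$$

**Lemma 3:** *Under (S) or (L), every grid point $\mathbf v$ and every stopping time $T'\le T$ satisfy*

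$$\mathbb E\sum_{t\le T'}\big[\langle w^t,\ell^t\rangle-\ell^t(\mathbf v)\big]\le\frac{\dim\mathcal G\,\log N}{\gamma}+2\gamma T. \tag{11}$$

*Proof:* For $\mathbf v\in\mathcal C_i$, the vector $j\mapsto\chi(\mathbf v,\mathbf x_i,y^t(\mathbf x_j))\,y^t(\mathbf x_j)^2$ lies in $\mathcal G$. This is trivial under (L), while under (S) one has $\chi\equiv1$ and $y^t\in\mathcal F$. By (7), $\hat\ell^t$ is unbiased for $\ell^t$, given the past and the consumers' functions for slot $t$.

Under the uniform distribution, the kernel of $\mathcal G$ has constant diagonal $\dim\mathcal G$. For (L) this is immediate. For (S), permutations of the levels of each coordinate preserve $\mathcal G$ and act transitively on the grid. Since $\pi_i\ge\gamma/n$, (8) gives $\kappa^{\mathcal G}_\pi(i,i)\le1/\eta$, so $\eta|\hat\ell^t|\le1$ by Cauchy–Schwarz.

Also, $W_i\alpha_i\le2\pi_i$ and (7) yield

$$\langle w^t,(\hat\ell^t)^2\rangle\le\sum_iW_i\alpha_i\,\kappa^{\mathcal G}_\pi(i,I)^2\le2\kappa^{\mathcal G}_\pi(I,I).$$

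The right side has conditional mean $2\dim\mathcal G$. Apply (6) to $\hat\ell^t$ and take expectations, noting that the event $\{t\le T'\}$ is determined by the past. ■

The complete policy runs in stages. Stage $M$ runs Table I afresh on the midpoints of $M$ equal subintervals of $[-1,1]$, with $\tau=KM^a$ and $\gamma=1/(2M^2)$. It uses (S) if $2s\le K-1$, and (L) otherwise. The first stage uses the largest $M\in\{1,2,4,\ldots\}$ such that

$$8K^3M^{b+4}\log M\le T. \tag{12}$$

Once the sum of squared readings in stage $M$ exceeds $112T/M^2$, stage $M/2$ begins. This cannot happen when $M\le8$.

**Proposition 1:** *For any known sets $\mathcal S_k\ni k$ of size at most $s$, and any consumer strategy obeying (2), this policy satisfies*

$$V\le280\left[(KV^*)^{\frac2{a+2}}+\Big(\frac{8K^3\log(2T)}{T}\Big)^{\frac2{b+4}}\right]. \tag{13}$$

*Proof:* See Appendix.

**Proposition 2:** *Consider zones of size $s$, and let $c_0:=480^{-2}$.*

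*(a) If $0<\sigma\le1$ and $T\ge\sigma^{-2}$, then $\mathcal V_T(\sigma)\ge c_0\min\{1,K\sigma^2\}^{2/(a+2)}$.*

*(b) If moreover $s\ge2$, then (a) holds with $s-1$ in place of $a$ even when the consumers must keep $l^t-m^t\equiv1/8$.*

*(c) If $K\ge2$, then $\mathcal V_T(0)\ge c_0T^{-2/b}$ for all $T$.*

*Proof:* See Appendix.

Since $V\le1$, the two propositions give the main result. For zones of size $s$, every $\sigma\in(0,1]$, and all sufficiently large $T$,

$$\boxed{\;c_0\;\le\;\frac{\mathcal V_T(\sigma)}{\min\{1,K\sigma^2\}^{2/(2+\min\{s,K-1\})}}\;\le\;281.\;} \tag{14}$$

**Remark 2.** For broadcast prices, $s-1=a$. By part (b), (14) then holds for $K\ge2$ even if only the elasticities react to prices. For small $\sigma$, the lower bound exceeds $\sigma^2$, so every policy has linear regret. Consequently, [1, Prop. 2] cannot hold when the cost depends on the current prices, as its wording permits. Its gradient estimate need not be unbiased in that case. Nothing here contradicts the version in which costs depend only on earlier prices.

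**Remark 3.** For fixed $K\ge2$ and $s$, the horizon needed to reach $V\le\varepsilon^2$ against $0$-flattenable strategies lies between the orders $\varepsilon^{-b}$ and $\varepsilon^{-b-4}\log(1/\varepsilon)$. The transient is thus governed by $2s$ rather than $s$, because two zones can cover for each other.

### B. On/Off Incentives

Now let $\mathcal P=\{0,1\}^K$ for both the utility and the benchmark, with (2) unchanged. A ratio $R$ is *achievable* if there are policies with $V\le RV^*+o(1)$ as $T\to\infty$, uniformly over consumer strategies. With full information, $R=1$ is achievable by (6).

**Proposition 3:** *With an aggregate meter, the smallest achievable ratio is $K+1$ for private prices, and $\binom{K+1}{\lfloor K/2\rfloor+1}$ for broadcast prices.*

*Proof:* See Appendix.

The second number is the size of the two middle layers of the cube. It is also Hansel's query complexity for learning monotone Boolean functions [9].

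### C. Computational Cost

For fixed $s$, the horizon required by (13) is polynomial in $K$, but Table I maintains $M^K$ weights. Polynomial running time cannot be expected.

**Proposition 4:** *Let prices be private and $\mathcal P=[-1,1]^K$. Suppose that, given $K$ and $\varepsilon$, a randomized policy attains $V\le\varepsilon$ against all $0$-flattenable strategies, with horizon and running time polynomial in $K$ and $1/\varepsilon$. Then* NP = RP.

*Proof:* Given $Q$ three-element subsets of $\{1,\ldots,K\}$, it is NP-complete to decide whether some binary vector has exactly one 1 in each [16, Problem LO4]. In every slot, draw one of these triples $\mathcal A$ and an exponent $i\in\{1,2\}$ uniformly. With $h(p):=((1+p)/2)^i$, give the policy the reading $\frac16\big(1-\sum_{k\in\mathcal A}h(p_k)\big)$. This requires no knowledge of a solution.

Suppose that $\mathbf u\in\{-1,1\}^K$ encodes a solution. Set

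$$\theta_k=\frac{h(u_k)-h(p_k)}{6(u_k-p_k)}\in[0,1/6]$$

if $k\in\mathcal A$ and $p_k\ne u_k$, and $\theta_k=0$ otherwise. Then $F^t_{\mathbf p}(\mathbf q)=\boldsymbol\theta^{\mathsf T}(\mathbf u-\mathbf q)$ produces these readings. It uses only private prices, obeys (2), and is $0$-flattenable.

Let $x_k:=(1+p_k)/2$. If all $2Q$ possible readings at $\mathbf p$ are below $1/36$ in magnitude, then every triple has $|\sum x_k-1|<1/6$ and $\sum x_k(1-x_k)<1/3$. Rounding each $x_k$ to the nearest integer changes the first sum by less than $2/3$, and so gives a solution.

Hence any $\mathbf p$ whose rounding fails has mean-square reading at least $1/(2592Q)$. With $\varepsilon=1/(5184Q)$, rounding the prices of a uniformly chosen slot gives a verifiable solution with probability at least $1/2$. ■

## V. Numerical Illustration

No simulations are reported. Table II evaluates the rate in (14) for $K=100$, the population size used in most tests of [1].

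**TABLE II. EFFECT OF THE ZONE SIZE WHEN $K\sigma^2\le1$.**

| Zone size $s$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| Exponent of $K\sigma^2$ | 2/3 | 1/2 | 1/6 | 2/101 |
| Factor by which $\sigma^2$ must fall to halve the rate | 2.8 | 4 | 64 | $1.6\times10^{15}$ |

For on/off incentives, the optimal ratio is $101$ with private prices and about $2\times10^{29}$ with broadcast prices. These figures are worst cases over colluding consumers.

## VI. Conclusion

When consumers see prices before responding, the worst-case value of an aggregate meter is determined by how many prices each of them sees. The long-run cost was found up to universal constants, and exact competitive ratios were obtained for private and broadcast on/off incentives. Keeping current prices private improves these guarantees greatly, even if all past prices are public. The exact length of the transient remains open. So does the exponent for $s<K$ when only the elasticities react.

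## Appendix

### Proof of Proposition 1

Let $\mathbf u$ attain $V^*$, and set $\rho:=(KV^*)^{1/(a+2)}$. It may be assumed that $\rho\le1$, since $V\le1$.

In stage $M$, both configurations have $\dim\mathcal H\le KM^a=\tau$ and $\dim\mathcal G\le K^2M^b$. Identify functions with their values at the medians, and let $\mathbf v$ be a grid point with $\|\mathbf u-\mathbf v\|_\infty\le1/M$. Lemma 2 and Lemma 1(b) give

$$\|y^t\|_\pi^2\le2\sum_iW_i\alpha_i\,y^t(\mathbf x_i)^2+\gamma\le4\langle w^t,\ell^t\rangle+\gamma.$$

Lemma 1(a) and Lemma 2 give

$$\ell^t(\mathbf v)\le2M^{-2}+2KM^a\|z^t_{\mathbf u}\|_\pi^2.$$

Let $P_M$ be the probability that stage $M$ is entered. Let $Y_M$ and $Z_M$ be the expected sums of $y^t(\mathbf p^t)^2$ and $z^t_{\mathbf u}(\mathbf p^t)^2$ over that stage. Applying Lemma 3 conditionally on the start of the stage, and then (12),

$$\begin{aligned}Y_M&\le\Big(\frac{8T}{M^2}+9\gamma T+8K^3M^{b+2}\log M\Big)P_M+8KM^aZ_M\\&\le\frac{14T}{M^2}P_M+8KM^aZ_M.\end{aligned} \tag{15}$$

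Markov's inequality gives $P_{M/2}\le M^2Y_M/(112T)$. Therefore

$$Y_{M/2}\le\tfrac12Y_M+8K(M/2)^aZ_{M/2}. \tag{16}$$

Let $M_0$ be the initial value of $M$, and let $M_*$ be the largest power of two not exceeding $\min\{M_0,1/\rho\}$. Adding (15) at $M_*$ to (16) for all later stages, and rearranging,

$$\sum_{M\le M_*}Y_M\le28TM_*^{-2}+16KM_*^aTV^*.$$

Each stage with $M>M_*$ costs at most $112T/M^2+1\le113T/M^2$, and these costs sum to at most $38TM_*^{-2}$. Since $M_*^{-2}\le4\rho^2+M_0^{-2}$ and $KM_*^aV^*\le\rho^2$, it follows that

$$V\le280\rho^2+66M_0^{-2}.$$

Finally, $2M_0$ violates (12) and $M_0\le T$. Hence $M_0^{-2}\le4\big(8K^3\log(2T)/T\big)^{2/(b+4)}$. ■

### Proof of Proposition 2(a) and (b)

For $K=1$, take $\theta_1^t=0$ and $l^t-m^t=\sigma$. For $K\ge2$, a benchmark $\mathbf u$ is drawn at random. The consumers then add noise that is independent of $\mathbf u$ at the meter, yet nearly cancels at $\mathbf u$.

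*The benchmark.* There are $J$ blocks $\mathcal B_j$ of $d$ consumers each, with $\mathcal B_j$ inside zone $j$. The entries of $\mathbf u$ in the blocks are independent and uniform on $[-1,1]$. Write $\bar q_j$ for the mean of $\mathbf q$ over $\mathcal B_j$.

For (a), let $d=a$ and $J=\lfloor(K-1)/d\rfloor$. The blocks are the first $J$ consecutive groups of $d$ consumers. Set

$$\mu_j\equiv1,\qquad F_0(\mathbf q)=-\frac14\Big(q_K+\frac1J\sum_j\bar q_j\Big),\qquad u_K=-\frac1J\sum_j\bar u_j.$$

For (b), let $d=s-1$ and $J=\lfloor K/s\rfloor$. Block $\mathcal B_j$ is zone $j$ without its last member $js$. Set

$$\mu_j(\mathbf q)=2q_{js}+\bar q_j,\qquad F_0=\frac18\Big(1-\frac1J\sum_j\mu_j\Big),\qquad u_{js}=\frac{1-\bar u_j}2.$$

All other entries of $\mathbf u$ are zero. In both cases, $\mathbf u\in\mathcal P$, $\mu_j(\mathbf u)=1$, $F_0(\mathbf u)=0$, and $K\le4Jd$.

*The strategy.* Let $\rho=\min\{1,K\sigma^2\}^{1/(d+2)}$, $\varepsilon=\rho/6$, and $\delta=\varepsilon/40$. Given $\mathbf p$ with $\mu_j(\mathbf p)\ne0$, define

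$$\mathbf r_j=\mathbf u_{\mathcal B_j}-\mathbf p_{\mathcal B_j}/\mu_j(\mathbf p).$$

Call block $j$ *pinned* if $\|\mathbf r_j\|_1\le d\varepsilon$. Let $\beta_j$ be the probability of this event over $\mathbf u$, with $\mathbf p$ fixed. The volume of an $\ell_1$ ball gives

$$\beta_j\le(d\varepsilon)^d/d!\le(3\varepsilon)^d=(\rho/2)^d\le1/2.$$

If the block is pinned, set $\nu_j=0$ and $\mathbf g_j=\mathbf 0$. Otherwise set $\nu_j=1/(1-\beta_j)$ and $\mathbf g_j=\nu_j\,\mathrm{sgn}(\mathbf r_j)/\|\mathbf r_j\|_1$. When $\mu_j(\mathbf p)=0$, set $\nu_j=1$ and $\mathbf g_j=\mathbf 0$. With independent uniform signs $\xi^t$, the consumers use

$$F^t_{\mathbf p}(\mathbf q)=F_0(\mathbf q)+\frac{\delta\xi^t}J\sum_j\Big[\big(1-\nu_j+\mathbf g_j^{\mathsf T}\mathbf u_{\mathcal B_j}\big)\mu_j(\mathbf q)-\mathbf g_j^{\mathsf T}\mathbf q_{\mathcal B_j}\Big]. \tag{17}$$

The $j$th summand involves only the prices and the consumers of zone $j$. The entries of $\mathbf g_j$ are at most $2/(d\varepsilon)$ in magnitude, and the multiplier of $\mu_j(\mathbf q)$ is at most $3/\varepsilon$ in magnitude.

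In case (a), each elasticity therefore moves by at most a fifth of its value in $F_0$, and the constant term moves by at most $3/40$. In case (b), each elasticity moves by at most its value in $F_0$, and the constant term stays at $1/8$. The elasticities in $F_0$ sum to $1/2$ and $3/8$, respectively, so (2) holds.

*The costs.* Substitution in (17) gives

$$y^t(\mathbf p)=F_0(\mathbf p)+\frac{\delta\xi^t}J\sum_j\mu_j(\mathbf p),\qquad z^t_{\mathbf u}(\mathbf p)=\frac{\delta\xi^t}J\sum_j(1-\nu_j).$$

The readings do not involve $\mathbf u$, so the posted prices are independent of $\mathbf u$. Given $\mathbf p^t$, the variables $1-\nu_j$ are independent, with mean zero and variance at most $2(\rho/2)^d$. Using $K\le4Jd$ and $d2^{-d}\le1/2$,

$$\mathbb E\,z^t_{\mathbf u}(\mathbf p^t)^2\le\frac{2\delta^2(\rho/2)^d}J\le\frac{4\delta^2\rho^d}K\le\frac{\sigma^2}8. \tag{18}$$

On the other hand, $|y^t(\mathbf p)|\ge\delta$ for at least one sign of $\xi^t$. In case (a) this is immediate. In case (b) it follows from $|1-x|/8+\delta|x|\ge\delta$ for all real $x$.

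Now let the consumers switch permanently to $F_0$ once the accumulated sum of $z^t_{\mathbf u}(\mathbf p^t)^2$ exceeds $\sigma^2T/2$. Since $|z^t_{\mathbf u}|\le\delta$ and $\sigma^2T\ge1$, the modified strategy is $\sigma$-flattenable for every $\mathbf u$. By (18) and Markov's inequality, the switch occurs with probability at most $1/4$.

Each reading thus has magnitude at least $\delta$ with probability at least $1/4$. Hence $V\ge\delta^2/4=c_0\rho^2$ on average over $\mathbf u$, and therefore for some $\mathbf u$. ■

### Proof of Proposition 2(c)

Draw $u_1,\ldots,u_b$ independently and uniformly from $[-1,1]$. Let $u_K$ be the negative of their mean, and let the other entries be zero. Set

$$F_0(\mathbf q)=-\frac14\Big(q_K+\frac1b\sum_{k\le b}q_k\Big),\qquad\varepsilon=\frac{(6T)^{-1/b}}6,\qquad\delta=\frac\varepsilon4.$$

For $j=1,2$, let $\mathcal B_j$ be the part of $\{1,\ldots,b\}$ in zone $j$, possibly empty, and let $\mathbf r_j=\mathbf u_{\mathcal B_j}-\mathbf p_{\mathcal B_j}$. Call block $j$ pinned if $\|\mathbf r_j\|_1\le b\varepsilon$. Set $\mathbf g_j=\mathbf 0$ in that case, and $\mathbf g_j=\mathrm{sgn}(\mathbf r_j)/\|\mathbf r_j\|_1$ otherwise.

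In each slot, draw a uniform ordered pair $(\xi_1,\xi_2)$ of distinct elements of $\{-1,0,1\}$, and use

$$F^t_{\mathbf p}(\mathbf q)=F_0(\mathbf q)+\delta\sum_{j=1}^2\xi_j\,\mathbf g_j^{\mathsf T}(\mathbf u_{\mathcal B_j}-\mathbf q_{\mathcal B_j}).$$

The entries of $\delta\mathbf g_j$ are at most $1/(4b)$ in magnitude, so (2) holds. Also, $z^t_{\mathbf u}\equiv0$.

Each of $\xi_1$, $\xi_2$ and $\xi_1+\xi_2$ is uniform on $\{-1,0,1\}$. Unless both blocks are pinned, the reading is thus distributed as $F_0(\mathbf p)+\delta\xi$, with $\xi$ uniform on that set. Couple the game with a reference game whose readings always have this law, so that the two agree until both blocks are pinned.

In the reference game, prices are independent of $\mathbf u$. Both blocks are pinned in a given slot with probability at most

$$(2b\varepsilon)^b/b!\le(6\varepsilon)^b=1/(6T).$$

The games therefore agree throughout with probability at least $5/6$. Each reference reading has magnitude at least $\delta$ with probability at least $1/3$. Hence $V\ge\delta^2/6\ge c_0T^{-2/b}$ for some $\mathbf u$. ■

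### Proof of Proposition 3

Write $|\mathbf p|:=\sum_kp_k$ and $j:=\lfloor K/2\rfloor$. For private prices, let $\mathcal U$ consist of $\mathbf 0$ and the canonical vectors $\mathbf e_1,\ldots,\mathbf e_K$. For broadcast prices, let $\mathcal U=\{\mathbf u:|\mathbf u|\in\{j,j+1\}\}$. In both cases the claimed ratio is $|\mathcal U|$.

*Upper bound for private prices.* Run Table I on $\{0,1\}^K$ under (S), with $\tau=1$ and $\gamma=T^{-1/2}$, for $T\ge4$. Here $\dim\mathcal F=K+1$ and $y^t(\mathbf u)=z^t_{\mathbf u}(\mathbf u)$. For every benchmark $\mathbf u$, Lemma 2 gives

$$\|y^t\|_\pi^2\le(K+1)\langle w^t,\ell^t\rangle+\gamma,\qquad\ell^t(\mathbf u)\le\|z^t_{\mathbf u}\|_\pi^2.$$

Lemma 3 then yields $V\le(K+1)V^*+o(1)$.

*Upper bound for broadcast prices.* The cube can be partitioned into symmetric chains [17]. Each consists of one vector of every weight $i,i+1,\ldots,K-i$, for some $i\le K/2$. Such a chain $\mathcal C$ meets $\mathcal U$ in exactly $\min\{|\mathcal C|,2\}$ points. Hence some chain has $w^t(\mathcal C)\ge\min\{|\mathcal C|,2\}/|\mathcal U|$.

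Post its median $\mathbf x$, observe $y$, and update the weights with $\ell^t(\mathbf v)=\chi(\mathbf v,\mathbf x,y)y^2$ and $\eta=T^{-1/2}$. By Lemma 1, $y^2\le|\mathcal U|\langle w^t,\ell^t\rangle$ and $\ell^t(\mathbf u)\le z^t_{\mathbf u}(\mathbf x)^2$ for every benchmark $\mathbf u$. Then (6) gives $V\le|\mathcal U|V^*+o(1)$.

*Lower bounds.* It suffices to give one strategy for each $\mathbf u\in\mathcal U$, all with the same nowhere-zero reading $y(\mathbf p)$, such that

$$\sum_{\mathbf u\in\mathcal U}z_{\mathbf u}(\mathbf p)^2\le y(\mathbf p)^2\quad\text{for all }\mathbf p, \tag{19}$$

where each $z_{\mathbf u}$ is computed under its own strategy. The prices then have the same law under all these strategies. One of them has $V\ge|\mathcal U|V^*$, with $V$ bounded away from zero, which rules out any smaller ratio.

For private prices, let $\delta=1/(2K)$ and take

$$F_{\mathbf p}(\mathbf q)=\begin{cases}\delta(1-|\mathbf p|-|\mathbf q|),&\mathbf u=\mathbf 0,\\ \delta(1-p_k+q_k-2|\mathbf q|),&\mathbf u=\mathbf e_k.\end{cases}$$

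These obey (2) and use only private prices. The common reading is $\delta(1-2|\mathbf p|)$. The left side of (19) equals $\delta^2\big[(1-|\mathbf p|)^2+|\mathbf p|\big]$, which is at most $\delta^2(1-2|\mathbf p|)^2$ because $|\mathbf p|$ is an integer.

For broadcast prices, let $y(\mathbf p)=1/2$ if $|\mathbf p|\le j$, and $y(\mathbf p)=-1/2$ otherwise. If $\mathbf p\ne\mathbf u$, comparing weights shows that some $k$ has $u_k-p_k=2y(\mathbf p)$. Take $F_{\mathbf p}(\mathbf q)=(u_k-q_k)/2$ in that case, and $F_{\mathbf u}\equiv y(\mathbf u)$. Then (2) holds and $z_{\mathbf u}(\mathbf p)$ vanishes unless $\mathbf p=\mathbf u$, which gives (19). ■
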